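# ASYMPTOTICALLY EXACT WORST-CASE COST OF THE SINGLE-STEP BAYESIAN SEARCH METHOD FOR ROUGH FUNCTIONS OF A SINGLE VARIABLE

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM), now usually called the expected improvement algorithm, places each test where the conditional mean of the improvement is largest. Zhilinskas [1] based it on the Wiener model [2] and proved that, for any fixed parameter $\sigma>0$, it converges for every continuous function on $[0,1]$; see also [3, 4]. His theorem gives no rate. For other Gaussian models of finite smoothness, convergence holds in the reproducing kernel Hilbert space of the model [5]; for very smooth models it can fail outside that space [6]. The worst-case rates that I know for the unmodified method [7, 8] are confined to this space. For models as rough as the Wiener process they give the error $O(n^{-1/2})$ for functions with a square integrable derivative. Rates for rougher functions have been obtained for other algorithms [9, 10].

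In this article the number of tests that the SSBM needs to reach accuracy $\delta$ is bounded, for every continuous function, by an explicit quantity $K(\delta)$. It depends only on $\sigma$ and on a concave modulus of continuity $\omega$ of the function. The main result is that **if $\omega(r)/\sqrt r$ does not tend to zero as $r\to0$, then the worst-case number of tests for the modulus $\omega$ is $(1+o(1))K(\delta)$.** For the remaining moduli the bound is exact within a factor $2+o(1)$. For example, for $\omega(r)=r^{1/4}$ and $\sigma=1$ the worst-case number of tests is asymptotic to
$$2^{-10}\,\delta^{-8}\exp\frac1{8\delta^2}.$$
It is also shown that a prescribed nonincreasing sequence of parameters $\sigma_k$ gives convergence for all continuous functions if and only if $\sigma_k^2\ln k$ is unbounded. Under the above condition on $\omega$, and for small $\delta$, the largest safe threshold in the stopping rule of [1] is found exactly.

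## DESCRIPTION OF THE METHOD

Let $f$ be continuous on $[0,1]$. Adding a constant to $f$ does not affect the search, so $f(0)=0$ is not required. The first points are $x_0=0$ and $x_1=1$. After $n$ steps, $[0,1]$ is divided into $n$ intervals, the *record* is $y_n=\min_{0\le i\le n}f(x_i)$, and the error is $\Delta_n=y_n-\min f$. The *height* of a test point is its value minus the current record.

Let $x$ lie in one of the intervals, at distances $p$ and $q$ from ends of heights $a$ and $b$. The mean improvement at $x$ is [1]
$$\sigma s\,\psi\Big(\frac m{\sigma s}\Big),\qquad m=\frac{qa+pb}{p+q},\quad s^2=\frac{pq}{p+q},\quad \psi(u)=\int_{-\infty}^{-u}\Pi(z)\,dz,\tag{1}$$
where $\Pi$ is the standard normal distribution function. The maximum of (1) over an interval is called its *score*. Step $k\ge2$ splits an interval of largest score at the point $x_k$ where the score is attained. This largest score is denoted by $\varphi_k$, and the distance from $x_k$ to the nearest earlier test by $d_k$. Ties are resolved by any fixed rule depending on the observations. The parameter $\sigma$ is constant unless the contrary is stated.

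The function $\psi$ is decreasing. It is log-concave, since tail integration preserves log-concavity. Hence $R(u)=-\psi'(u)/\psi(u)=\Pi(-u)/\psi(u)$ is increasing, with $R(0)=\sqrt{\pi/2}$ and $R(1)<2$. We shall also use
$$\psi(u)\,(1+uR(u))=\frac{e^{-u^2/2}}{\sqrt{2\pi}},\qquad \psi(u)\sim\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u^2}\quad(u\to\infty).$$

Uniqueness in the next lemma, and the location bounds $a/(a+b)\le t\le1/2$, go back to [1].

**LEMMA 1.** On an interval of length $h$ with end heights $0\le a\le b$, the function (1) has a unique maximum point. Its distance $th$ from the end of height $a$ depends continuously on $a,b,h$, and
$$0\le1-2t\le\frac{2(b-a)}{\sigma\sqrt h},\qquad t\ge\frac a{a+b}\quad(b>0).\tag{2}$$
If $a=0$ and $b\le\sigma\sqrt h/10$, then
$$1-2t\ge\frac b{\sigma\sqrt h}.\tag{3}$$
At every step $k\ge2$,
$$\varphi_k\le\sigma\sqrt{d_k/(4\pi)}.\tag{4}$$

**Proof.** Put $t/(1-t)=e^{2\xi}$. Then
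$$s=\frac{\sqrt h}{2\cosh\xi},\qquad u=\frac m{\sigma s}=\frac{ae^{-\xi}+be^{\xi}}{\sigma\sqrt h}.$$
Since $u$ is convex in $\xi$, the function $-\ln\cosh\xi+\ln\psi(u)$ is strictly concave. It tends to $-\infty$ at both ends, uniformly in the parameters. This gives uniqueness and continuity. At the maximum,
$$1-2t=R(u)\,u'(\xi),\qquad u'(\xi)=\frac{be^\xi-ae^{-\xi}}{\sigma\sqrt h}.\tag{5}$$
For $\xi>0$ the left side is negative and the right side is not. Therefore $t\le1/2$ and $u'\ge0$, which gives $t\ge a/(a+b)$. It also follows that $u\le(a+b)/(\sigma\sqrt h)$ and $u'\le(b-a)/(\sigma\sqrt h)$.

If $a+b\le\sigma\sqrt h$, the upper bound in (2) follows from (5) and $R(1)<2$. Otherwise it follows from $1-2t\le(b-a)/(a+b)$. Under the assumptions of (3) we have $t\ge2/5$, so (5) gives $1-2t\ge\sqrt{\pi/2}\,\sqrt{2/3}\;b/(\sigma\sqrt h)$. This implies (3).

Finally, $u'\le u$ and (5) give $2(1-t)\le1+uR(u)\le1/(\sqrt{2\pi}\,\psi(u))$. Hence the score satisfies
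$$\sigma\sqrt{ht(1-t)}\,\psi(u)\le\frac{\sigma\sqrt{th}}{2\sqrt{2\pi(1-t)}}\le\sigma\sqrt{\frac{th}{4\pi}}.$$
For the interval split at step $k$ we have $th=d_k$. ∎

In particular, an interval with equal end heights $a$ is split at its midpoint, and its score is
$$\frac{\sigma\sqrt h}2\,\psi\Big(\frac{2a}{\sigma\sqrt h}\Big)\le\sigma\exp\Big(-\frac{2a^2}{\sigma^2h}\Big).\tag{6}$$
Also, the tests are dense, as was shown in [1]. Indeed, $d_k\to0$, so $\varphi_k\to0$ by (4), whereas (1) stays bounded below at the midpoint of any segment that receives no tests.

**LEMMA 2.** Suppose that, before step $k$, the function $f$ has Lipschitz constant $D$ between two test points and equals the record on a segment $P$ between them. If $P$ contains a test point, then
$$\varphi_k\ge\sigma\psi(2)\min\Big\{\sqrt{|P|/(4k)},\ \sigma/D\Big\}.$$

**Proof.** Some interval meets $P$ in a segment of length at least $|P|/k$. At the midpoint of this segment $s^2\ge|P|/(4k)$, while at a test point $s=0$. So at some $x\in P$ the value of $s$ equals the stated minimum. There $m\le D\cdot2pq/(p+q)=2Ds^2\le2\sigma s$, and (1) gives the assertion. ∎

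## BOUND ON THE NUMBER OF TESTS

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. The class $H^\omega$ consists of the functions with $|f(x)-f(y)|\le\omega(|x-y|)$. Every continuous function belongs to such a class, and each class is closed under pointwise maxima and minima.

For $0<\delta\le\omega(1/2)$, let $T(f,\delta)$ be the least $n\ge1$ with $\Delta_n<\delta$. Put
$$N(\delta)=\sup_{f\in H^\omega}T(f,\delta),\qquad \rho(\delta)=\min\{r:\omega(r)\ge\delta\},$$
$$K(\delta)=\max_{\rho(\delta)\le r\le1/2}\ \Bigg[2\pi r\,\psi^2\Bigg(\frac{\omega(r)-\delta}{\sigma\sqrt{r/2}}\Bigg)\Bigg]^{-1}.\tag{7}$$
Taking $r=\rho(\delta)$ shows that $K(\delta)\ge1/\rho(\delta)\to\infty$ as $\delta\to0$. For $r\ge r_0>0$ the expression in (7) is bounded independently of $\delta$. Hence the maximizing $r$ tends to zero with $\delta$.

The next proof compares the new test with the true minimum point and then counts separated points. This scheme is also used in [5, 7].

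**THEOREM 1.** Let $f\in H^\omega$. Let steps $2,\dots,n$ be made with parameters $\sigma_k\ge\sigma$, which may depend on the observations. If $\Delta_{n-1}\ge\delta$, then $n\le K(\delta)$. In particular, for the constant parameter $\sigma$,
$$N(\delta)\le K(\delta).$$

**Proof.** Let $x^*$ be a minimum point and let $2\le k\le n$. Before step $k$, the point $x^*$ is interior to an interval, at distances $p$ and $q$ from its ends. Put $r=2pq/(p+q)\le1/2$. At $x^*$ we have $s^2=r/2$, and by concavity
$$0\le m\le\frac{q\,\omega(p)+p\,\omega(q)}{p+q}-\Delta_{k-1}\le\omega(r)-\delta.$$
Thus $r\ge\rho(\delta)$, and
$$\frac{\varphi_k}{\sigma_k}\ge\sqrt{r/2}\;\psi\Bigg(\frac{\omega(r)-\delta}{\sigma\sqrt{r/2}}\Bigg)\ge\frac1{\sqrt{4\pi K(\delta)}}.\tag{8}$$
By (4), $d_k\ge1/K(\delta)$. All $n$ intervals formed by $x_0,\dots,x_n$ therefore have length at least $1/K(\delta)$. ∎

Since $K(\delta)$ is finite, this contains the convergence theorem of [1].

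## PROOF THAT THE BOUND IS EXACT

Throughout this section it is assumed that
$$\limsup_{r\to0}\ \omega(r)/\sqrt r>0.\tag{9}$$
Dividing $f$, $\omega$ and $\delta$ by $\sigma$, we take $\sigma=1$.

The function that attains the bound will vanish on most of $[0,1]$ and have one narrow well between raised ends. Functions of this shape were used in [7] to show failure of convergence with estimated parameters. The difficulty here is that bisection produces only dyadic lengths, and rounding the width of the well can change (7) by an unbounded factor. We must therefore steer the lengths of almost all intervals, and prescribe one length exactly.

If $g\ge0$ and $g(0)=0$, the record for $g$ is always zero. The splitting point and the score of an interval then depend only on the interval and the values at its ends. Successive splitting of $[0,1]$ defines a binary tree, whose intervals are called the *nodes* of $g$. At every stage of the search the intervals are nodes. Changing $g$ inside a node, while keeping it nonnegative, can affect only the descendants of that node.

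Call $g$ *admissible* if $g\in H^{\omega/2}$, $g\ge0$ and $g(0)=g(1)=0$. A node is *flat* if $g$ vanishes identically on it. Flat nodes are split in half. A triangular tent of half-width $w$ and height at most $\omega(w)/2$ belongs to $H^{\omega/2}$ by concavity. Erecting such a tent inside a flat node therefore preserves admissibility.

**LEMMA 3.** Let $J$ be a flat node of an admissible function, and let $\eta>0$. Let $U\subset(0,\infty)$ be a nonempty open set with $2U=U$. The function can be changed inside $J$, remaining admissible, so that $J$ contains finitely many nonoverlapping flat nodes whose lengths belong to $U$ and add up to at least $(1-\eta)|J|$.

**Proof.** Choose $\theta\in U\cap[|J|,2|J|)$ and put $y=|J|/\theta\in(1/2,1]$. Choose $0<\tau\le1/100$ so small that $[\theta e^{-25\tau},\theta e^{25\tau}]\subset U$ and that
$$\omega(w)\ge4\tau\sqrt w\tag{10}$$
holds for arbitrarily small $w$. This is possible by (9). Fix a large integer $l$.

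For a node $I$ lying $n$ levels below $J$, put
$$Y(I)=2^{-n}|J|/|I|.$$
Bisection leaves $Y$ unchanged. A split in the ratio $t:(1-t)$ multiplies it by $1/(2t)$ and $1/(2-2t)$ in the two parts. Thus $Y$ is a martingale along the branch of a uniformly distributed point, and the argument below is an estimate of its quadratic variation.

Call a flat node *active* if $y\le Y\le2y$. We start from the partition consisting of the active node $J$ and refine it in rounds.

In one round, every active node of the partition is treated as follows. Choose a sufficiently small $w$ satisfying (10), and bisect the node into flat nodes with length in $[2^{l+2}w,2^{l+3}w)$. At the midpoint of each, erect a tent of half-width $w$ and height $\tau\sqrt w$. Each of these nodes splits into two halves of length $h_0\in[2^{l+1}w,2^{l+2}w)$, with end heights $0$ and $\tau\sqrt w$.

In each half, keep splitting the node adjacent to the apex as long as its length $h_j$ is at least $2w$. Put $b_j=\tau\sqrt{w/h_j}$. By (2) and (3), the splitting ratio $t_j$ satisfies
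$$b_j\le1-2t_j\le2b_j,\qquad h_j/2\le h_{j+1}=(1-t_j)h_j\le3h_j/4.$$
Since $h_{j+1}\ge w$, the piece that is split off is flat. There are at least $l$ such splits. The last node adjacent to the apex, of length less than $2w$, is *discarded*: it stays in the partition but is never treated again.

Along any branch, the total change of $\ln Y$ during a round is at most
$$\sum_j4b_j\le\frac{4\tau}{\sqrt2}\sum_{i\ge0}(3/4)^{i/2}<25\tau.$$
Hence every node that occurs has $ye^{-25\tau}\le Y\le2ye^{25\tau}$, and in particular $1/3\le Y\le3$. For a flat node that is no longer active, $Y$ is within a factor $e^{25\tau}$ of $y$ or of $2y$. Its length therefore belongs to $U$.

Consider the sum $S=\sum|I|\,Y(I)^2$ over the current partition of $J$. Always $S\le9|J|$. A split of $I$ in the ratio $t:(1-t)$ increases $S$ by
$$|I|\,Y(I)^2\,\frac{(1-2t)^2}{4t(1-t)}.$$
For each split next to an apex, this is at least $h_jb_j^2/9=\tau^2w/9$. Let $W$ be the sum of the numbers $w$ over all halves in all rounds. It follows that
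$$W\le\frac{81|J|}{l\tau^2}.$$
The discarded length is at most $2W$, which is less than $\eta|J|/2$ for large $l$. The active length, summed over all rounds, is at most $2^{l+2}W<\infty$. So after finitely many rounds the active length is also less than $\eta|J|/2$. The remaining nodes are the required ones. ∎

**THEOREM 2.** For every modulus satisfying (9) and every constant $\sigma>0$,
$$\lim_{\delta\to0}\frac{N(\delta)}{K(\delta)}=1.$$

**Proof.** By Theorem 1, only a lower bound is needed. Write $K=K(\delta)$, let $r$ be a maximum point in (7), and put $a=\omega(r)-\delta\ge0$. Both $r$ and $a$ tend to zero.

It suffices to prove the bound along a subsequence of any given sequence $\delta\to0$. We may therefore assume that $1/K$ and $r$, multiplied by suitable integer powers of $2$, converge to positive limits $\theta_1$ and $\theta_2$. Let $\eta\le1/4$ be a power of $2$. Start from the zero function and its flat nodes of length $\eta$, which we call *cells*.

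*1. The intervals that consume the tests.* In every cell except the first, apply Lemma 3 with $U=\bigcup_{i\in\mathbb Z}2^i(\theta_1,(1+\eta)\theta_1)$. This gives a finite family $\mathcal F$ of nonoverlapping flat nodes, independent of $\delta$, of total length at least $(1-\eta)^2$. For small $\delta$, each of their lengths belongs to
$$\bigcup_{i\in\mathbb Z}2^i\Big(\frac1K,\frac{1+\eta}K\Big).\tag{11}$$

*2. A flat node of adjustable length.* Let $t(b)$ be the splitting ratio of a unit interval with end heights $0$ and $b$. Fix $0<\tau\le1/10$ for which (10) holds for arbitrarily small $w$. Put $\gamma=2t(\tau)$; by (2) and (3), $4/5\le\gamma<1$.

Apply Lemma 3 in the first cell with $U=\bigcup_i2^i(\theta_2,\theta_2/\gamma)$. By further bisection we obtain a flat node $[z,z+h]$ with $h\in U$ and $4w\le h<8w$, where $w$ satisfies (10). Since $h\in U$, there is a number $\theta$, equal to $\theta_2$ times a power of $2$, such that
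$$\gamma h/16<\theta<h/16.$$
For $0\le v\le\tau$, erect at $z+h/2$ a tent of half-width $w$ and height $v\sqrt{h/2}\le\omega(w)/2$. Denote the resulting admissible function by $g$. It has the flat node $[z,z+\ell]$, where $\ell=\ell(v)=t(v)h/2$. Here $\ell\ge h/5$, $\ell(0)=h/4$ and $\ell(\tau)=\gamma h/4$.

*3. The well.* Put
$$t'=t\big(a/\sqrt{\ell/2}\big),\qquad M=[z+t'\ell/2,\ z+\ell/2].$$
The length $|M|$ is continuous in $v$, and it tends to $\ell(v)/4$ uniformly as $\delta\to0$. There are integers $j=j(\delta)\to\infty$ with $2^j\cdot2r\to\theta$. By the intermediate value theorem, for small $\delta$ we can choose $v$ so that
$$|M|=2^j\cdot2r.$$
For small $\delta$, the distance from $M$ to the ends of $[z,z+\ell]$ is at least $h/25$, which exceeds $r$. Define
$$f_0(x)=\max\{g(x),\ a-\omega(\operatorname{dist}(x,M))\}.$$
This function is nonnegative, belongs to $H^\omega$ and equals $a$ on $M$. Since $a<\omega(r)$, it differs from $g$ only inside $[z,z+\ell]$.

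For $f_0$, the node $[z,z+\ell]$ is split at its midpoint, where the value is $a$. Its left half is split at $z+t'\ell/2$, where the value is again $a$. Thus $M$ is a node of $f_0$. After $j$ bisections we obtain a node $I^*\subset M$ of length $2r$ with both end heights $a$. By (6) and (7), its score is exactly $(4\pi K)^{-1/2}$.

Let $x^*$ be the midpoint of $I^*$, and put
$$f(x)=\min\{f_0(x),\ \omega(|x-x^*|)-\delta\}.$$
Then $f\in H^\omega$ and $\min f=-\delta$.

We check that $f=f_0$ outside the interior of $I^*$. At such points $\omega(|x-x^*|)-\delta\ge a$, so it remains to compare with $g$. If $g(x)>0$, then $|x-x^*|\ge h/25$. Since $g(x^*)=0$, we get
$$g(x)\le\tfrac12\,\omega(|x-x^*|)\le\omega(|x-x^*|)-\delta$$
as soon as $2\delta\le\omega(h/25)$.

*4. The count.* The searches for $f$ and $f_0$ coincide until $I^*$ is split. Until then the error for $f$ equals $\delta$. So $I^*$ is split at step $T=T(f,\delta)$, and
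$$\Delta_{T-1}=\delta,\qquad \varphi_T=(4\pi K)^{-1/2}.\tag{12}$$
The nodes of $\mathcal F$ and their ancestors form a finite set, with positive scores that do not depend on $\delta$. By (12), for small $\delta$ all of them are split before step $T$.

A flat node of length $h'$ has score $\sqrt{h'/(8\pi)}$. Hence every flat interval present before step $T$ has length at most $2/K$. By (11), those lying in nodes of $\mathcal F$ then have length less than $(1+\eta)/K$. Counting these intervals gives
$$T-1\ge\frac{(1-\eta)^2}{1+\eta}\,K.$$
Since $\eta$ is arbitrarily small, the theorem follows. ∎

**Remark.** Suppose that (9) fails, and let $\sigma$ again be arbitrary. The argument of $\psi$ at the maximum in (7) then tends to zero, so $K(\delta)\sim1/\rho(\delta)$. On the other hand, $n$ zero observations leave a gap of length at least $1/n$. If $1/n\ge2\rho(\delta)$, the well $\min\{0,\omega(|x-x^*|)-\delta\}$ fits into this gap. Hence $N(\delta)\ge1/(2\rho(\delta))$, and for every modulus
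$$(1/2-o(1))K(\delta)\le N(\delta)\le K(\delta).$$

Condition (9) cannot simply be omitted from Theorem 2. Let $\omega(r)=Lr^\alpha$ with $1/2<\alpha\le1$. By (2), every split satisfies $1-2t\le2Lh^{\alpha-1/2}/\sigma$. If $L/\sigma$ is small enough, every interval produced by $n$ successive splits therefore has length at most $1.1\cdot2^{-n}$. Choose $\delta$ with $\rho(\delta)=1.2\cdot2^{-n}$. By the proof of Theorem 1, for large $n$ no such interval appears up to step $T(f,\delta)$. Thus $N(\delta)\le2^{n-1}=(0.6+o(1))K(\delta)$ along this sequence.

## CHOICE OF THE PARAMETER

Locatelli [4] and Bull [7] showed that convergence can be lost when the parameter is re-estimated during the search. Bull's examples cover variance estimates of order $o(1/\ln k)$. Theorem 1 supplies a matching positive result for all continuous functions. Part (b) below is a variant of their constructions.

**THEOREM 3.** Let step $k$ use the parameter $\sigma_k>0$.

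(a) Let $f$ be continuous, and let the $\sigma_k$ be allowed to depend on the observations. If $(\min_{2\le k\le n}\sigma_k)^2\ln n$ is unbounded, then $\Delta_n\to0$.

(b) If the sequence $\sigma_k$ is prescribed and $\sigma_k^2\ln k$ is bounded, then $\Delta_n\not\to0$ for some infinitely differentiable $f$.

Thus a prescribed nonincreasing sequence gives convergence for all continuous functions if and only if $\sup_k\sigma_k^2\ln k=\infty$.

**Proof.** (a) Choose $\omega$ with $f\in H^\omega$. Suppose that $\Delta_n\ge\delta$ for all $n$, where $0<\delta\le\omega(1/2)$. Since $\psi(u)\ge ce^{-u^2}$ for $u\ge0$, formula (7) gives $K(\delta)\le Ce^{C/\sigma^2}$ with $C$ independent of $\sigma$. Apply Theorem 1 with $\sigma=\min_{2\le k\le n}\sigma_k$. It gives $\sigma^2\ln n\le C+\sigma_2^2\ln C$ for all $n$, a contradiction.

(b) Let $\sigma_k^2\ln k\le C$. Take a smooth function $g$ with
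$$g(0)=g(1/2)=g(1)=1,\qquad g(3/4)=-1,$$
which is nonnegative on $[0,1/2]$ and vanishes on $[1/8,3/8]$. Let $D$ be its Lipschitz constant, and put $f=Ag$ with $A$ large. Then $x_2=1/2$, and $x_3$ is $1/4$ or $3/4$. Reflecting $g$ if necessary, we may assume that $x_3=1/4$.

Suppose that $(1/2,1)$ has received no test before step $k\ge4$, so that the record is zero. Put $w=A/\sigma_k$; then $w^2\ge(A^2/C)\ln k$. By (6), the score of $[1/2,1]$ is at most $\sigma_ke^{-4w^2}$. By Lemma 2, if $A^2\ge C$,
$$\varphi_k\ge\sigma_k\psi(2)\min\Big\{\frac1{4\sqrt k},\frac1{Dw}\Big\}\ge c\,\sigma_ke^{-w^2},$$
where $c>0$ depends only on $D$. For large $A$ this exceeds $\sigma_ke^{-4w^2}$ for all $k\ge4$. So $[1/2,1]$ is never split, and $\Delta_n\ge A$ for all $n$. ∎

## THE STOPPING RULE

In [1] the search is stopped when $\varphi_k<\varepsilon$, and $\varepsilon$ is used as an estimate of the error. A bound on the number of iterations under a Bayesian stopping rule was given in [4]. We can now determine exactly what accuracy the rule of [1] guarantees.

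**COROLLARY.** Let the search stop before the first step $k\ge2$ with $\varphi_k<\varepsilon$. It makes at most $\max\{1,\sigma^2/(4\pi\varepsilon^2)\}$ steps. If
$$\varepsilon\le\frac\sigma{\sqrt{4\pi K(\delta)}},$$
the final error is less than $\delta$ for every $f\in H^\omega$. If (9) holds and $\delta$ is sufficiently small, no larger $\varepsilon$ has this property.

**Proof.** By (4), every completed step $k\ge2$ has $d_k\ge4\pi\varepsilon^2/\sigma^2$, which gives the first assertion. The second follows from (8).

Suppose that larger thresholds were safe along some sequence $\delta\to0$. Along a subsequence, the proof of Theorem 2 supplies functions satisfying (12), after rescaling by $\sigma$. For these functions the search stops before step $T$ with error $\delta$, a contradiction. ∎

## EXAMPLES

*Hölder exponent below one half.* Let $\omega(r)=Lr^\alpha$ with $0<\alpha<1/2$. The argument of $\psi$ in (7) is largest at $r=r_\delta$, where it equals $u_\delta$:
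$$r_\delta=\Big(\frac\delta{(1-2\alpha)L}\Big)^{1/\alpha},\qquad u_\delta^2=\frac{8\alpha^2L^2}{\sigma^2}\,r_\delta^{2\alpha-1}\to\infty.$$
At $r=\kappa r_\delta$ the argument is $u_\delta(\kappa^\alpha-1+2\alpha)/(2\alpha\sqrt\kappa)$, where $\kappa\ge(1-2\alpha)^{1/\alpha}$. Outside any neighborhood of $\kappa=1$, it is at most a fixed fraction, less than one, of $u_\delta$. So the maximum in (7) is attained at $r\sim r_\delta$, and Theorem 2 gives
$$N(\delta)\sim r_\delta^{-1}\,u_\delta^4\,e^{u_\delta^2}.$$
For $\alpha=1/4$ and $L=\sigma=1$, this is the formula quoted at the beginning. Taking logarithms and inverting, we obtain
$$\sup_{f\in H^\omega}\Delta_n\sim(1-2\alpha)\Big(\frac{8\alpha^2L^{1/\alpha}}{\sigma^2\ln n}\Big)^{\alpha/(1-2\alpha)}.\tag{13}$$

*The critical exponent.* Let $\omega(r)=L\sqrt r$. The substitution $r=\delta^2/(Lv)^2$ gives
$$N(\delta)\sim\frac{L^2}{2\pi\delta^2}\ \max_{0<v\le1}\frac{v^2}{\psi^2\big(\sqrt2\,(1-v)L/\sigma\big)}.$$

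*The modulus of the Wiener process.* Let $\omega(r)\sim\sigma_0\sqrt{2r\ln(1/r)}$, which is Lévy's modulus for the parameter $\sigma_0$. The squared argument of $\psi$ in (7) is at most $(4\sigma_0^2/\sigma^2+o(1))\ln(1/r)$, and this order is attained at $r=\delta^2$. Since $\rho(\delta)=\delta^{2+o(1)}$,
$$N(\delta)=\delta^{-2-8\sigma_0^2/\sigma^2+o(1)}.$$
For the correctly specified parameter $\sigma=\sigma_0$, the worst-case exponent is $10$. For $\sigma=7\sigma_0$, the multiple recommended in [1] on experimental grounds, it is $2+8/49$. This is close to the exponent $2$ of a uniform grid, which no deterministic method can improve on this class.

Finally, the order in (13) is attained by one fixed function at all large $n$.

**THEOREM 4.** For every $0<\alpha<1/2$ and $\sigma>0$ there are a function $f$, Hölder continuous with exponent $\alpha$, and a constant $c>0$ such that $\Delta_n\ge c(\ln n)^{-\alpha/(1-2\alpha)}$ for all large $n$.

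**Proof.** Put $\lambda=2^{-12}$ and $v_j=\lambda^{j\alpha}$. We construct functions $f_j\ge v_j$ and intervals $I_j$, occurring in the search for $f_j$, such that $\lambda^j/2<|I_j|\le\lambda^j$ and $f_j=2v_j$ on $I_j$. Start with $f_0=2$ and $I_0=[0,1]$. Let $n_j$ be the step at which $I_j$ is split.

To define $f_{j+1}$, change $f_j$ inside $I_j$ only. In the affine coordinate that identifies $I_j$ with $[0,1]$, put
$$f_{j+1}=v_{j+1}\ \text{ on }P=[1/4,1/2],\qquad f_{j+1}=2v_{j+1}\ \text{ on }M=[5/8,7/8],$$
and interpolate linearly on the rest of $I_j$. The search is unchanged up to step $n_j$, which tests the midpoint of $I_j$. From then on the record is $v_{j+1}$. Heights in $M$ equal $v_{j+1}$, and heights in $I_j$ are at most $2v_j$.

Follow a nested sequence of search intervals containing the center of $M$, and take the first one that lies in $M$. It exists because the tests are dense. Its parent has length at least $|M|/2\ge\lambda^j/16$ and shares with it an end of height $v_{j+1}$. By (2), its own length is at least
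$$\frac{v_{j+1}}{v_{j+1}+2v_j}\cdot\frac{\lambda^j}{16}\ge\frac{\lambda^{j+\alpha}}{48}\ge\lambda^{j+1}.$$
Further splits inside it are bisections, and they produce the required $I_{j+1}$.

The difference $f_{j+1}-f_j$ is bounded by $2\lambda^{j\alpha}$ and has Lipschitz constant at most $32\lambda^{j(\alpha-1)}$. Hence $f=\lim f_j$ exists, $\min f=0$, and
$$|f(x)-f(y)|\le\sum_j\min\{4\lambda^{j\alpha},\ 32\lambda^{j(\alpha-1)}|x-y|\}\le C|x-y|^\alpha.$$
The searches for $f$ and $f_{j+1}$ use the same points up to step $n_{j+1}$. Applying Lemma 2 to $P$ and (6) to $I_{j+1}$, we get
$$\frac{c_1\lambda^j}{\sqrt{n_{j+1}}}\le\varphi_{n_{j+1}}\le\sigma\exp\big(-2\sigma^{-2}\lambda^{-(j+1)(1-2\alpha)}\big),$$
with $c_1>0$ independent of $j$. Therefore $\ln n_j\ge c_2\lambda^{-j(1-2\alpha)}$ for some $c_2>0$ and all large $j$. For $n_j\le n<n_{j+1}$ we have $\Delta_n=v_{j+1}=\lambda^{(j+1)\alpha}$, and the assertion follows. ∎

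## LITERATURE CITED

1. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
2. H. Kushner, "A versatile stochastic model of a function of unknown and time-varying form," J. Math. Anal. Appl., 5, 150–167 (1962).
3. J. M. Calvin, "Consistency of a myopic Bayesian algorithm for one-dimensional global optimization," J. Global Optim., 3, 223–232 (1993).
4. M. Locatelli, "Bayesian algorithms for one-dimensional global optimization," J. Global Optim., 10, 57–76 (1997).
5. E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm with fixed mean and covariance functions," J. Statist. Plann. Inference, 140, 3088–3095 (2010).
6. D. Yarotsky, "Examples of inconsistency in optimization by expected improvement," J. Global Optim., 56, 1773–1790 (2013).
7. A. D. Bull, "Convergence rates of efficient global optimization algorithms," J. Mach. Learn. Res., 12, 2879–2904 (2011).
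8. E. Vazquez and S. Petit (2026), Theorem 6.3, as reported in Y. Liu, "Bounded cumulative regret of GP-UCB at critical Matérn smoothness," arXiv:2612.50813.
9. G. Wynne, F.-X. Briol, and M. Girolami, "Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness," J. Mach. Learn. Res., 22 (2021).
10. J. M. Calvin, M. Hefter, and A. Herzwurm, "Adaptive approximation of the minimum of Brownian motion," J. Complexity, 39, 17–37 (2017).
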